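\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{What Information Inequalities Cannot Prove:
Secret Sharing on the V\'amos Matroid with Information Ratio below $6/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
G\"urp{\i}nar and Romashchenko used the Copy Lemma to prove that the
information ratio of the access structure $V_0$ on the V\'amos matroid is at
least $561/491\approx1.1426$. Linear schemes achieve $4/3$ and nothing better.
We show that no method can raise the lower bound to $1.1933$: for sufficiently
long secrets, $V_0$ has perfect schemes with a smaller ratio. For the second
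access structure on the V\'amos matroid we obtain a ratio below $1.1977$.

The schemes are built from violations of Ingleton's inequality that correspond
to quadrilaterals in the hyperbolic plane. The construction is not explicit,
but its proof needs no computer calculation.
\end{abstract}

\section{Introduction}

The entropies of all sub-tuples of a tuple of random variables form its
\emph{entropy profile}. Limits of such profiles are called \emph{almost
entropic points}. Since the work of Zhang and Yeung \cite{zy98} it is known
that these points obey inequalities that do not follow from Shannon's. The
usual source of such inequalities is the Copy Lemma, see \cite{dfz}.

A standard test for these inequalities is secret sharing on the V\'amos
matroid. Shannon's inequalities give only the trivial lower bound $1$ for the
information ratio of its access structures. Beimel, Livne and Padr\'o
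\cite{blp} obtained the first constant greater than $1$. It was improved in
\cite{metcalf,fkmp}, and G\"urp{\i}nar and Romashchenko \cite{gr} reached
$561/491$ for the access structure $V_0$. Their linear program combines two
copy steps with symmetry constraints. Similar programs were later applied to
other matroids \cite{gurpinar,bf}.

Every further copy step may strengthen such a program, so it is natural to ask
where the improvements must stop. The best published upper bound that we know
is $4/3$, due to Mart\'i-Farr\'e and Padr\'o \cite{mfp}. Farr\`as
\emph{et al.} \cite{fkmp} proved that it is optimal for linear schemes.

In this paper we construct non-linear schemes with ratio below $1.1933$ for
$V_0$ and below $1.1977$ for the other access structure on this matroid
(Theorem~\ref{th:vamos}, our main result). For $V_0$ this removes more than
$73\%$ of the interval between $561/491$ and $4/3$. The exact values remain
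unknown.

We begin with two operations that subtract a linear rank function from an
entropy profile. With their help we associate almost entropic points with
hyperbolic quadrilaterals (Theorem~\ref{th:quad}). Then we split each of the
four variables in two and obtain a secret and seven shares. The last step,
from an almost entropic point to a perfect scheme, is proven in the Appendix.

\subsection*{Notation and known facts:}
Logarithms are binary and $[n]=\{1,\ldots,n\}$. We view a profile as a set
function $h$ and use the notation $H(\cdot|\cdot)$ and $I(\cdot;\cdot|\cdot)$
for arbitrary set functions. For a set $T$ let
\[
 r_T(S)=\min\{|S\cap T|,1\},\quad U_T(S)=\min\{|S\cap T|,|T|-1\}.
\]
Both functions are entropic. We use the following facts.
\begin{itemize}
\item[(F1)] Almost entropic points form a closed convex cone \cite{yeung}.
In particular, $S\mapsto H(X_S|W)$ is almost entropic.
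\item[(F2)] For every almost entropic $h$ there are quasi-uniform tuples with
profiles $L(h+o(1))$, where $L\to\infty$ \cite{cy}. Here \emph{quasi-uniform}
means that every sub-tuple is uniform on its finite support.
\item[(F3)] If $g$ is almost entropic and $w_i\ge0$, then
\[
 X\mapsto\min_{Y\subset X}\Big(g(Y)+\sum_{i\in X\setminus Y}w_i\Big)
\]
is almost entropic \cite{matus}.
\end{itemize}

\section{Shuffling and Linear Hashing}

The first operation removes mutual information, even when it cannot be
extracted as a common random variable. We take many samples and forget their
order, separately for each variable. This is an entropic counterpart of the
Dilworth truncation. The threshold at which shuffled lists can still be
matched is familiar from database alignment \cite{cmk}.

\begin{lemma}[\textbf{Shuffling}]\label{lemma:shuffle}
Let $h$ be an almost entropic point on a set $E$ with $|E|\ge2$, and let
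$0\le\tau\le I(i;j)$ for all distinct $i,j\in E$. Then $h-\tau r_E$ is almost
entropic.
\end{lemma}
\begin{IEEEproof}
By (F1) we may assume that all the inequalities are strict. Take a tuple
$(Y_i)_{i\in E}$ from (F2) and $N=\lceil2^{\tau L}\rceil$ independent samples
of it. Let $\mathbf Y_i=(Y_i^1,\ldots,Y_i^N)$, and let $X_i$ be the multiset
of these $N$ values. Fix a set $S$ and an element $i\in S$.

For $j\ne i$ and $l\ne k$, the pair $(Y_i^k,Y_j^l)$ lies in the support of
$(Y_i,Y_j)$ with probability $2^{-I(Y_i;Y_j)}=o(1/N)$. So with probability
$1-o(1)$, the value $Y_j^k$ is the only element of $X_j$ compatible with
$Y_i^k$. Fano's inequality gives $H(Y_j^k|Y_i^k,X_j)=o(L)$, whence
\[
 H(\mathbf Y_S|X_S)=H(\mathbf Y_i|X_S)+o(NL).
\]
Given $X_S$, all orderings of $X_i$ are equally likely. Their number is between
$N_1!$ and $N!$, where $N_1$ counts the distinct values in $X_i$. The
expectation of $N-N_1$ is at most $N^22^{-H(Y_i)}=o(N)$. Therefore
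\[
 H(\mathbf Y_i|X_S)=\log N!-o(NL)=NL(\tau+o(1)).
\]
Since $X_S$ is a function of $\mathbf Y_S$, we get
$H(X_S)=NL(h(S)-\tau+o(1))$ for every non-empty $S$.
\end{IEEEproof}

\smallskip

From now on $E=\{a,b,c,d\}$. We call a quadruple $(X_i)_{i\in E}$ with finite
ranges \emph{additive} if each $X_i$ has a function $\bar X_i$, with values in
one vector space $\mathbb F_p^s$, such that
\begin{itemize}
\item $\bar X_a+\bar X_b=\bar X_c+\bar X_d$;
\item for distinct $i,j,l$, the triple $(X_i,X_j,\bar X_l)$ determines the
whole quadruple.
\end{itemize}
The second operation applies the same linear hash function to all four
variables, as in the coding scheme of K\"orner and Marton \cite{km}.

\begin{lemma}[\textbf{Linear hashing}]\label{lemma:hash}
Let $h$ be the profile of an additive quadruple, and let
$0\le\tau\le h(E)-h(ij)$ for all distinct $i,j$. Then $h-\tau U_E$ is almost
entropic.
\end{lemma}
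\begin{IEEEproof}
Again we assume strict inequalities. Let $\mathbf X_i$ consist of $N$
independent samples. Choose a uniformly random linear map $\Phi$ from
$\mathbb F_p^{sN}$ to a space of dimension $\lfloor\tau N/\log p\rfloor$, and
put $W_i=\Phi(\bar{\mathbf X}_i)$.

We have $H(\bar X_l|X_i,X_j)=h(E)-h(ij)>\tau$. By privacy amplification
\cite{bbcm}, on average over $\Phi$,
\[
 H(W_l|\mathbf X_i,\mathbf X_j)=\tau N-o(N).
\]
These entropies never exceed $\tau N$, so one fixed $\Phi$ satisfies this for
all distinct $i,j,l$.

Any three components of $W=(W_a,W_b,W_c,W_d)$ determine the fourth. For
$|S|\le3$ we extend $S$ to a triple and apply the chain rule to its three
components. This gives $H(W|\mathbf X_S)=(3-|S|)\tau N-o(N)$, also for empty
$S$. Hence for every $S$,
\begin{align*}
 H(\mathbf X_S|W)&=H(\mathbf X_S)+H(W|\mathbf X_S)-H(W)\\
 &=N\big(h(S)-\tau U_E(S)\big)+o(N),
\end{align*}
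and we apply (F1).
\end{IEEEproof}

\section{Ingleton's Quantity and Hyperbolic Quadrilaterals}

A set function on $E$ is \emph{tight} if its value on every triple equals its
value on $E$. Tight functions form a space of dimension $11$. We use the
coordinates of Mat\'u\v{s} and Csirmaz \cite{mc} on this space. The first of
them is Ingleton's quantity with the opposite sign,
\[
 \iota=I(a;b)-I(a;b|c)-I(a;b|d)-I(c;d).
\]
Let $\Lambda$ be the polymatroid equal to $2$ on singletons, to $3$ on all
pairs except $cd$, and to $4$ on $cd$ and on sets with at least three elements.

\medskip
\begin{center}
\begin{tabular}{l|l}
coordinates & basis vectors\\ \hline
$\iota$ & $\Lambda$\\
$u=I(c;d)$ & $r_E$\\
$x_c=I(a;b|c)$, $x_d=I(a;b|d)$ & $r_{abd}$, $r_{abc}$\\
$y_{ac}=I(a;c|b)$, $y_{ad}=I(a;d|b)$ & $r_{ac}$, $r_{ad}$\\
$y_{bc}=I(b;c|a)$, $y_{bd}=I(b;d|a)$ & $r_{bc}$, $r_{bd}$\\
$z_a=I(c;d|a)$, $z_b=I(c;d|b)$ & $U_{acd}$, $U_{bcd}$\\
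$v=I(a;b|cd)$ & $U_E$
\end{tabular}
\end{center}
\medskip

Each coordinate equals $1$ on its own basis vector and $0$ on the other ten.
Consequently, for a tight $h$,
\begin{equation}\label{eq:values}
\begin{aligned}
h(a)&=2\iota+u+x_c+x_d+y_{ac}+y_{ad}+z_a+v,\\
h(c)&=2\iota+u+x_d+y_{ac}+y_{bc}+z_a+z_b+v,\\
h(E)&=4\iota+u+x_c+x_d+\textstyle\sum y_{ij}+2z_a+2z_b+3v,\\
h(ab)&=h(E)-\iota-z_a-z_b-v,\\
h(ac)&=h(E)-\iota-y_{bd}-z_b-v,\\
h(cd)&=h(E)-v.
\end{aligned}
\end{equation}
The remaining values are obtained by the swaps $a\leftrightarrow b$ and
$c\leftrightarrow d$. All basis vectors except $\Lambda$ are entropic. Thus a
tight almost entropic point stays almost entropic when we increase any
coordinate other than $\iota$.

\begin{claim}\label{claim:uv}
Let $h$ be the profile of an additive quadruple with $\iota\ge0$. If we replace
its coordinates $u$ and $v$ by zeros, we obtain an almost entropic point.
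\end{claim}
\begin{IEEEproof}
All coordinates of $h$ are non-negative, and all basis vectors are
polymatroids. Hence $h(E)-h(ij)\ge v$ and $I(i;j)\ge u$ for every pair. We apply
Lemma~\ref{lemma:hash} with $\tau=v$, which does not change $I(i;j)$, and then
Lemma~\ref{lemma:shuffle} with $\tau=u$.
\end{IEEEproof}

\smallskip

Gaussian vectors can violate Ingleton's inequality. The largest violation for
four scalar variables is $\frac12\log\frac{27}{16}$, see \cite{bb}. Their
entropies are given by minors of a positive definite matrix. We use a matrix of
Lorentzian signature instead. Our distributions have very large $u$ and $v$,
but by Claim~\ref{claim:uv} this does not matter.

\begin{theorem}\label{th:quad}
Let $acbd$ be a non-degenerate convex quadrilateral in the hyperbolic plane,
with diagonals $ab$ and $cd$. Define a tight function as follows: $u=v=0$, each
of the eight coordinates of the form $I(j;l|i)$ equals $-\log\sin\angle jil$,
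and
\begin{equation}\label{eq:iota}
 \iota=\log\frac{\sinh|cd|}{\sinh|ab|}-x_c-x_d.
\end{equation}
If $\iota>0$, this function is almost entropic. The same holds for Euclidean
quadrilaterals, with the ratio $|cd|/|ab|$ in \eqref{eq:iota}.
\end{theorem}
\begin{IEEEproof}
The Euclidean case is a limit of small hyperbolic quadrilaterals, so we treat
the hyperbolic case.

Consider the nine coordinates other than $u$ and $v$. Each is a combination of
values $h(S)$ with $1\le|S|\le3$. The sums of its coefficients over the sets of
sizes $1$, $2$, $3$ are proportional to $(1,-2,1)$. So these coordinates do not
change when we add to $h(S)$ an affine function of $|S|$. By
Claim~\ref{claim:uv} and (F1), it suffices to find, for all large $n$, an
additive quadruple whose nine coordinates are $n$ times the required ones, up
to $O(\log n)$.

\smallskip
\emph{Step 1: Gram matrices.}
Equip $\mathbb R^{n+1}$ with the form $-t_0^2+t_1^2+\cdots+t_n^2$. Let $C$ be the
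cone where this form is negative and $t_0>0$. The rays of $C$ are the points of
the hyperbolic space $\mathbb H^n$. Since the diagonals of the quadrilateral
cross, its vertices are represented by vectors in $C$ with
\[
 \mathbf a+\mathbf b=\mathbf c+\mathbf d.
\]
Let $T^0_S$ be the Gram matrix of the vectors indexed by $S$, where $|S|\le3$.
We choose these matrices independent of $n$. If the vectors were rescaled to
have square $-1$, we would have
\begin{align*}
 |\det T^0_{ij}|^{1/2}&=\sinh|ij|,\\
 |\det T^0_{ijl}|^{1/2}&=\sinh|ij|\,\sinh|il|\,\sin\angle jil.
\end{align*}
The scaling factors cancel in the nine coordinates. Hence the function
$S\mapsto\frac12\log|\det T_S^0|$ has exactly the required nine coordinates.

\smallskip
\emph{Step 2: a continuous distribution.}
Let $G=SO^+(n,1)$, and let $\Gamma$ consist of the integer matrices in $G$ that
are congruent to the identity modulo $3$. This group is discrete and
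torsion-free, so it acts freely and properly on $C$. The volume of
$\Gamma\backslash\mathbb H^n$ is finite \cite{bhc}.

Let $\Omega_j$ be the set of linearly independent $j$-tuples in $C$. The Gram map
sends the Lebesgue measure on $\Gamma\backslash\Omega_j$ to the measure
$\kappa_j|\det T|^{(n-j)/2}\,dT$, where
\[
 \kappa_1=\tfrac12\mathrm{vol}(\Gamma\backslash\mathbb H^n),\qquad
 \kappa_j=\tfrac12\mathrm{vol}(\mathbb S^{n+1-j})\,\kappa_{j-1}.
\]
For $j=1$ this is integration in polar coordinates. For $j>1$, let $T'$ be the
Gram matrix of the first $j-1$ vectors. The projection of the last vector on
their span contributes the Jacobian $|\det T'|^{-1/2}$. Its orthogonal component
lies in a Euclidean space of dimension $n+2-j$ and has squared length
$\det T/\det T'$. Polar coordinates in that space complete the induction.

Fix a smooth compactly supported probability density on symmetric $3\times3$
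matrices. Shrink it by the factor $n$ and center it at $T^0_{abc}$. There is a
probability density $w$ on $\Gamma\backslash\Omega_3$ that depends only on the Gram
matrix and gives this law to it. We draw $(\mathbf a,\mathbf b,\mathbf c)$
according to $w$ and put $\mathbf d=\mathbf a+\mathbf b-\mathbf c$. For large
$n$ this vector lies in $C$. Any two triples of the four vectors are related by
a unimodular integer substitution.

Let $|S|=j\le3$. The sub-tuple indexed by $S$ has a density $w_S$ on
$\Gamma\backslash\Omega_j$, obtained by integrating $w$ over the remaining $3-j$
vectors. It is $G$-invariant and hence depends only on the Gram matrix $T_S$.
So it equals the density of $T_S$ divided by $\kappa_j|\det T_S|^{(n-j)/2}$. We
have $T_S=T_S^0+O(1/n)$, and the differential entropy of $T_S$ is $O(\log n)$.
Therefore the differential entropy of $w_S$ is
\begin{equation}\label{eq:diff}
 \log\kappa_j+\tfrac n2\log|\det T_S^0|+O(\log n).
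\end{equation}
The constants $\kappa_j$ enter the nine coordinates only through
$\log(\kappa_1\kappa_3/\kappa_2^2)=O(\log n)$.

\smallskip
\emph{Step 3: discretization.}
Now $n$ is fixed. Multiply $w$ by $\chi(\mathbf a)$, where
$\chi:\Gamma\backslash C\to[0,1]$ is continuous and compactly supported, and
normalize. The densities $w_S$ are bounded and have supports of finite measure.
By dominated convergence, the new entropies tend to the old ones as $\chi$
increases to $1$. So we may assume that $w$ is continuous and compactly
supported modulo $\Gamma$, and that \eqref{eq:diff} still holds.

Restrict $w$ to triples of vectors from $R^{-1}\mathbb Z^{n+1}$. Only finitely
many $\Gamma$-orbits of triples have positive weight. Choose one of them with
probability proportional to $w$. The marginal probabilities are Riemann sums:
the orbit of a $j$-tuple has probability $R^{-j(n+1)}(w_S+o(1))$, uniformly as
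$R\to\infty$. Its entropy is therefore \eqref{eq:diff} plus $j(n+1)\log R+o(1)$.
The extra term is linear in $j$. We fix a large $R$.

\smallskip
\emph{Step 4: from orbits of tuples to tuples of orbits.}
For a prime $p$, let $\Gamma'$ be the kernel of reduction modulo $p$ on $\Gamma$.
Each $\Gamma$-orbit splits into $[\Gamma:\Gamma']$ orbits of $\Gamma'$, and we
choose one of them uniformly. This adds the same constant to all the
entropies. Let $X_a,\ldots,X_d$ be the $\Gamma'$-orbits of the individual
vectors, and let $\bar X_a=R\mathbf a\bmod p$, and so on. These residues are
functions of the orbits, and $\bar X_a+\bar X_b=\bar X_c+\bar X_d$.

When one of the four vectors is fixed, the others range over a finite set. Up
to the action of $\Gamma$ there are finitely many such sets. Choose $p$ so large
that the residues are distinct within each of them. Then any $X_i$ with
$i\in S$, together with the residues indexed by $S$, determines the
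$\Gamma'$-orbit of the whole sub-tuple. Thus $H(X_S)$ is the entropy computed
above, and the quadruple is additive.
\end{IEEEproof}

\begin{example}[a hyperbolic rhombus]\label{ex:rhombus}
Let $\gamma$ be the acute angle with $\sin\gamma=(\sqrt7-1)/4$. Then
$\sin2\gamma=3/4$ and $\gamma<\pi/6$. So there is a hyperbolic right triangle with
acute angles $\pi/3$ and $\gamma$. Four copies of it form a rhombus with angles
$2\pi/3$ at $a,b$ and $2\gamma$ at $c,d$. By the law of sines,
\[
 \frac{\sinh|cd|}{\sinh|ab|}
 =\frac{\sin(2\pi/3)}{\sin\gamma}\cdot\frac{\sin(\pi/3)}{\sin2\gamma}
 =\frac1{\sin\gamma}.
\]
Put $\eps=\log(2/\sqrt3)=0.2075\ldots$ The four coordinates $y_{ij}$ and the two
coordinates $z_i$ equal $\eps$, while $x_c=x_d=2\eps$ and
\[
 \iota+4\eps=\log\frac4{\sqrt7-1}=1.2812\ldots
\]
In particular, $\iota>0$.
\end{example}

\begin{example}[a Euclidean kite]\label{ex:kite}
Let $\beta$ be the acute angle with $\sin\beta=(\sqrt{65}-1)/8$, so that
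$\sin^22\beta=\sin^3\beta$. Take a triangle $abc$ with angles $\beta$ at $b$ and
$c$, and let $d$ be the reflection of $c$ in the line $ab$. Put
$\eps=-\log\sin\beta=0.1798\ldots$ Then
\[
 x_c=x_d=y_{ac}=y_{ad}=\eps,\qquad y_{bc}=y_{bd}=z_b=\tfrac32\eps,
\]
and $z_a=-\log|\sin4\beta|<0.12<2\eps$. Since $|cd|/|ab|=2\sin2\beta$, we get
\[
 \iota+4\eps=1+\eps/2,
\]
and again $\iota>0$.
\end{example}

\section{Non-Linear Schemes on the V\'amos Matroid}

In a \emph{perfect} secret sharing scheme, the shares of every qualified set
determine the secret, and the shares of every other set are independent of it.
The \emph{information ratio} is the largest entropy of a share divided by the
entropy of the secret. We write $\sigma$ for its infimum over all perfect
schemes for a given access structure.

The eight points of the V\'amos matroid form four pairs. In the numbering of
\cite{gr} these are
\[
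 c=\{0,1\},\quad a=\{2,3\},\quad b=\{4,5\},\quad d=\{6,7\}.
\]
We call the five unions $ab$, $ac$, $ad$, $bc$, $bd$ \emph{planes}. One point is
the dealer, and the other seven are the parties. A set of parties is qualified
if it contains three points that form a plane with the dealer, or four points
that do not form a plane. Up to isomorphism this gives two access structures:
$V_0$ with the dealer $0$, and $V_2$ with the dealer $2$. The table compares
our result for $V_0$ with earlier bounds.

\medskip
\begin{center}
\begin{tabular}{r|l}
\cite{blp}, 2008 & $\sigma\ge11/10$\\
\cite{metcalf}, 2011 & $\sigma\ge9/8$\\
\cite{fkmp}, 2018 & $\sigma\ge33/29\approx1.1379$\\
\cite{gr}, 2019 & $\sigma\ge561/491\approx1.1426$\\ \hline
\cite{mfp}, 2010 & $\sigma\le4/3$\\
this paper & $\sigma<1.1933$
\end{tabular}
\end{center}
\medskip

Let $f$ be a set function on the parties and the dealer $o$. We say that $f$
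\emph{realizes} an access structure if $f(o)>0$ and $f(X\cup o)-f(X)$ equals $0$
for qualified $X$ and $f(o)$ for all other $X$. An almost entropic realization
already limits the linear programs of \cite{gr}. By the next lemma, it also
gives actual schemes.

\begin{lemma}\label{lemma:perfect}
If an almost entropic point $f$ realizes an access structure, then
$\sigma\le\max_if(i)/f(o)$, where $i$ runs over the parties.
\end{lemma}

The relation between almost perfect and perfect schemes was studied by Kaced
\cite{kaced}. According to \cite{duality}, Peng has proven an approximation
theorem for all finite access structures. We have not seen its exact
statement. We therefore claim no priority for Lemma~\ref{lemma:perfect} and
give a full proof in the Appendix.

It remains to find the realizations. We start with two points on $E$.
\begin{itemize}
\item For $V_0$, take Example~\ref{ex:rhombus} and increase $v$ to $\eps$.
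\item For $V_2$, take Example~\ref{ex:kite} and increase $u$ to $\eps$ and
$z_a$ to $2\eps$.
\end{itemize}
In both cases we divide by $\iota+4\eps$ and put
$\delta=\eps/(\iota+4\eps)<1/4$. By Theorem~\ref{th:quad} the resulting points
$h$ are almost entropic. Their values follow from \eqref{eq:values}:

\medskip
\begin{center}
\begin{tabular}{l|c|c}
set & $V_0$ & $V_2$\\ \hline
$a$ & $2$ & $2-\delta$\\
$b$ & $2$ & $2-\delta/2$\\
$c$, $d$ & $2-\delta$ & $2$\\
$ab$ & $3$ & $3-\delta/2$\\
$ac$, $ad$, $bc$, $bd$ & $3$ & $3$\\
$cd$ & $4-2\delta$ & $4-\delta$\\
triples and $E$ & $4-\delta$ & $4-\delta$
\end{tabular}
\end{center}
\medskip

We assign each of the four variables to both points of the corresponding pair.
Then we apply (F3) with weight $1$ for the parties and $1-\delta$ for the
dealer. Let $f$ be the resulting almost entropic point.

\begin{claim}\label{claim:realize}
The point $f$ realizes the corresponding access structure. Moreover,
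$f(o)=1-\delta$, and $f(i)\le1$ for every party $i$.
\end{claim}
\begin{IEEEproof}
The values on singletons are immediate. Let $e\in E$ be the dealer's pair. For
a set of parties $X$ and $T\subset E$, define the \emph{cost} of $T$ as $h(T)$
plus the number of points of $X$ outside the pairs in $T$. Let $F_1$ be the
least cost with $e\in T$, and $F_0$ the least cost with $e\notin T$. Then
\[
 f(X)=\min\{F_0,F_1\},\quad f(X\cup o)=\min\{F_0+1-\delta,F_1\}.
\]
By submodularity, it suffices to prove $F_1\le F_0$ for minimal qualified sets
and $F_1\ge F_0+1-\delta$ for maximal non-qualified sets.

\emph{Qualified triples.} Here $X$ consists of the dealer's partner and a pair
$t$ such that $et$ is a plane. The table gives $F_1\le h(et)=h(t)+1\le3$. The set
$T=\{t\}$ costs $h(t)+1$, and any other $T$ without $e$ costs at least $3$.

\emph{Quadruples that are not planes.} We have $F_1\le h(E)=4-\delta$. Let
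$e\notin T$. If $|T|\ne2$, the cost is at least $4-\delta$ by the table. If
$|T|=2$ and $T$ does not cover $X$, the cost is at least $4$. Otherwise we are
in the case $V_2$ with $T=cd$, and the cost is $4-\delta$.

\emph{Maximal non-qualified sets.} Such a set is a triple or a plane avoiding
$e$, so $F_0\le3$. At least two of its points are outside $e$. Hence $T=\{e\}$
costs at least $4-\delta$. So does every $T$ with $|T|\ge3$, and every
two-element $T$ that does not cover $X$. A two-element $T\ni e$ covers $X$ only
in the case $V_0$ with $X=\{1,6,7\}$ and $T=cd$. There $F_1=4-2\delta$ and
$F_0\le h(d)+1=3-\delta$, as required.
\end{IEEEproof}

\smallskip

Lemma~\ref{lemma:perfect} and Claim~\ref{claim:realize} give
$\sigma\le1/(1-\delta)=(\iota+4\eps)/(\iota+3\eps)$. Substituting the values
from the two examples, we arrive at the main result.

\begin{theorem}\label{th:vamos}
The optimal information ratios of perfect secret sharing schemes for the two
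access structures on the V\'amos matroid satisfy
\begin{align*}
 \sigma(V_0)&\le\frac{\log\big(2(1+\sqrt7)/3\big)}
                     {\log\big((1+\sqrt7)/\sqrt3\big)}=1.19326\ldots,\\
 \sigma(V_2)&\le\frac{\log\big((\sqrt{65}+1)/2\big)}
                     {\log\big((\sqrt{65}-1)/2\big)}=1.19764\ldots
\end{align*}
\end{theorem}

\begin{remark}
In our schemes the secret is uniform, and the proof bounds the alphabets of
the shares. So Theorem~\ref{th:vamos} also holds when the ratio is measured by
lengths instead of entropies. The secrets are very long, and we give no
estimate of their length.
\end{remark}

\begin{remark}
The Euclidean rhombus with angles $2\pi/3$ and $\pi/3$ gives the weaker bound
$\sigma(V_0)\le2-\log_43\approx1.2075$. It has $x_c=x_d=\eps$, whereas the
construction allows $2\eps$. Negative curvature converts this unused allowance
into a larger $\iota$.
\end{remark}

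\section{Conclusion and perspectives}

\paragraph{The room left for the Copy Lemma}
The bound of \cite{gr} is within $0.051$ of the true value of $\sigma(V_0)$. No
choice of copy steps, symmetries or new information inequalities can gain more
than that. We do not know whether the linear programs of \cite{gr}, with more
and more copy steps, converge to $\sigma(V_0)$. We also do not know whether
$\sigma(V_0)=\sigma(V_2)$.

\smallskip

\paragraph{Subtraction without a linear relation}
Lemma~\ref{lemma:shuffle} applies to every almost entropic point, but
Lemma~\ref{lemma:hash} needs an additive quadruple. Does its conclusion hold for
all tight almost entropic points? A positive answer would make many more
distributions available for constructions of this kind.

\appendix

We prove Lemma~\ref{lemma:perfect}. Let the parties be $1,\ldots,m$, and
normalize so that $f(o)=1$. Fix $\eta\in(0,1)$ and an integer $B\ge1$. Take
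quasi-uniform tuples $(Y_o,Y_1,\ldots,Y_m)$ from (F2), with $L\to\infty$. The
constants in $O(\cdot)$ depend only on $f$, $m$ and $B$.

\smallskip
\noindent\textbf{Approximate privacy.}
Color the values of $Y_o$ independently and uniformly with
$K=\lceil2^{(1-\eta)L}\rceil$ colors. Given a value of $Y_X$ with $X$
non-qualified, $Y_o$ is uniform on $2^{(1+o(1))L}$ values. By the Chernoff bound
and a union bound over $2^{O(L)}$ events, there is a coloring in which every
color has probability $(1+o(1))/K$ under all these conditions simultaneously.

Fix this coloring, and let $\mu_t$ be the law of $(Y_1,\ldots,Y_m)$ given the
color $t$. We have two properties.
\begin{itemize}
\item[(i)] For non-qualified $X$, the $X$-marginals of any two $\mu_t$ agree
pointwise up to a factor $1\pm\xi$, where $\xi=o(1)$.
\item[(ii)] For qualified $X$, each value of $Y_X$ is compatible with at most
$2^{o(L)}$ colors, by quasi-uniformity.
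\end{itemize}

\smallskip
\noindent\textbf{Erasures.}
The secret is $s=(s_1,\ldots,s_B)\in[K]^B$. We work with signed measures on
$m\times B$ arrays, and party $i$ will receive row $i$. Products of measures
are taken over the columns. Put $\mu^s=\bigotimes_j\mu_{s_j}$.

Let $E_{ij}$ be the operator on measures induced by replacing the entry $(i,j)$
with a new symbol $\bot$, and let $D_{ij}=\mathrm{Id}-E_{ij}$. These operators
commute. For a partial map $\varphi$ from $[m]$ to $[B]$, let $E_\varphi$ and
$D_\varphi$ be the products of the $E_{i\varphi(i)}$ and of the
$D_{i\varphi(i)}$, respectively, over the domain of $\varphi$. Define
\[
 N^s=\sum_\varphi E_\varphi\mu^s.
\]
Call two signed measures \emph{equivalent} if they have the same marginal on
every non-qualified set of rows.

Fix $s$; all estimates below are uniform in $s$. A measure is \emph{negligible}
if it is equivalent to some $\Theta$ with $|\Theta|\le O(\xi)N^s$ pointwise. A
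\emph{hybrid} is a product whose $j$-th factor is $\mu_{s_j}$ or $\mu_1$ for each
$j$. Let $M=\bigotimes_j(\mu_{s_j}+\mu_1)$.

\begin{claim}\label{claim:negl}
For every $\varphi$, the measure $D_\varphi\rho$ is negligible if
(a)~$|\rho|\le O(\xi)M$, or (b)~$\rho$ is a difference of two hybrids.
\end{claim}
\begin{IEEEproof}
We use downward induction on the domain $Z$ of $\varphi$. If $Z$ is qualified,
every non-qualified set misses some $i\in Z$. The factor $D_{i\varphi(i)}$ makes
the marginal on that set zero. So $D_\varphi\rho$ is equivalent to $0$.

Let $Z$ be non-qualified. Let $R_j$ be the Markov operator that keeps the
$Z$-part of column $j$ and resamples the rest of this column according to
$\mu_{s_j}$, conditional on that part. On this column $R_j\mu_{s_j}=\mu_{s_j}$,
and (i) gives
\begin{equation}\label{eq:resample}
 |R_j\mu_1-\mu_{s_j}|\le\xi\mu_{s_j}.
\end{equation}
Any measure of the form $\theta=\pi-R_j\pi$ is annihilated by
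$\prod_{i\notin Z}E_{ij}=\prod_{i\notin Z}(\mathrm{Id}-D_{ij})$. Expanding the
product, we obtain
\begin{equation}\label{eq:up}
 D_\varphi\theta=\sum_\psi\pm D_\psi\theta,
\end{equation}
where $\psi$ runs over the proper extensions of $\varphi$ whose new values all
equal $j$.

In case (a), put $\rho_0=\rho$ and $\rho_j=R_j\rho_{j-1}$. By
\eqref{eq:resample}, all $\rho_j$ are of type (a), and
$|\rho_B|\le O(\xi)\mu^s$. Hence $|D_\varphi\rho_B|\le O(\xi)N^s$. Each
$D_\varphi(\rho_{j-1}-\rho_j)$ is negligible by \eqref{eq:up} and the induction
hypothesis. Summing these terms settles case (a).

In case (b), telescoping reduces the claim to $\rho=\nu-\nu'$, where the hybrids
differ only in column $j$, and $\nu$ has the factor $\mu_{s_j}$ there. By
\eqref{eq:resample}, the measure $\omega=\nu-R_j\nu'$ is of type (a). So
$D_\varphi\omega$ is negligible. The remainder $\rho-\omega=R_j\nu'-\nu'$
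satisfies \eqref{eq:up}, and all the resulting terms $D_\psi\rho$ and
$D_\psi\omega$ are negligible by the induction hypothesis.
\end{IEEEproof}

\smallskip
\noindent\textbf{Exact privacy.}
Let $\mathbf1=(1,\ldots,1)$. Each $E_\varphi$ is a signed sum of operators
$D_\psi$. By Claim~\ref{claim:negl}(b), the difference
\[
 N^s-N^{\mathbf1}=\sum_\varphi E_\varphi(\mu^s-\mu^{\mathbf1})
\]
is equivalent to some $\Theta^s$ with $|\Theta^s|\le O(\xi)N^s$. For large $L$,
\[
 P^s=(N^s-\Theta^s)/(B+1)^m
\]
is non-negative, and its support lies in that of $N^s$. It is equivalent to the
probability measure $N^{\mathbf1}/(B+1)^m$. Thus $P^s$ has total mass $1$, and its
marginals on non-qualified sets do not depend on $s$. The dealer draws the
array according to $P^s$.

\smallskip
\noindent\textbf{Exact reconstruction.}
In an array from the support of $N^s$, at most $m$ columns contain erasures.
Every other column $j$ lies in the support of $\mu_{s_j}$. By (ii), the rows of a
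qualified set are compatible with a list of at most $K^m2^{o(L)}$ secrets.

The dealer writes down the position of $s$ in this list for every qualified
set. This gives a string of a fixed length, at most $2^m(m\log K+o(L))$. The
string is shared with fresh randomness by the perfect scheme of \cite{isn},
whose shares are at most $2^m$ times longer than the shared string. Now every
qualified set recovers $s$, and the view of every other set is still
independent of $s$.

A uniform secret has entropy $B\log K$, and the share of party $i$ has length
at most
\[
 BL(f(i)+o(1))+4^m(m\log K+o(L)).
\]
Letting $L\to\infty$, we get $\sigma\le\max_if(i)/(1-\eta)+4^mm/B$. It remains to
let $B\to\infty$ and $\eta\to0$.\hfill$\blacksquare$

\end{document}
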